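# Nearly tight iteration bounds for full-Newton step IIPMs for $P_*(\kappa)$-LCP with large $\kappa$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for full-Newton step infeasible interior-point methods on $P_*(\kappa)$-linear complementarity problems. The methods covered use the standard starting point and reduce the residual along a fixed vector. They keep the duality gap proportional to the residual up to a constant factor, and keep the complementarity products and their nonnegative targets below a constant multiple of the mean product. All parameters may be chosen adaptively. Put $K=1+4\kappa$ and $L=\log(1/\varepsilon)$. For every $\delta>0$ there is a constant $C$ such that, if $K\ge C$ and $C\log(Kn)\le L\le n/C$, some problem of dimension $n$ forces at least $(K^{3/2}n)^{1-\delta}L$ steps. If only feasibility steps with right-hand side $\beta xs$ are used, it forces at least $(K^3n^2)^{1-\delta}L^2$ steps. Both bounds are sharp up to $\delta$: an admissible sequence of $O(K^{3/2}nL)$ steps always exists, and an explicit method without centering takes $O(K^3n^2L^2)$ steps.

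**Keywords:** infeasible interior-point method, full-Newton step, $P_*(\kappa)$-matrix, centering steps, lower bound.

## 1. Introduction

We study the linear complementarity problem (LCP)

$$(P)\qquad s=Mx+q,\quad xs=0,\quad x\ge0,\ s\ge0,$$

for a $P_*(\kappa)$-matrix $M\in\mathbf R^{n\times n}$. With $K=1+4\kappa$, this means that for every $\xi$ the negative entries of the componentwise product $\xi(M\xi)$ have total absolute value at most $K$ times the sum of its positive entries. See [1, 2] for background.

From a well-centered feasible point, interior-point methods halve the duality gap in $O(K\sqrt n)$ steps [2, 3]. Ma, Végh and Vladu [4] recently obtained $O(\min\{K\sqrt n,\sqrt K\,n^{9/8}\})$. The bounds for infeasible interior-point methods (IIPMs) are larger in both parameters. For example, Potra and Sheng [5] need $O(K^2n)$ steps. Roos [6] introduced the full-Newton step IIPM for linear optimization, with a conjecture that would replace $n$ by $\sqrt n$. Gu and Roos [7] refuted it. Their example shows that a parameter of the analysis can be large, but it does not bound the steps of an adaptive method from below.

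Mansouri and Roos [8] and Liu and Sun [9] removed the centering term from the feasibility step. Li, Wu and Zhang [10] extended this to $P_*(\kappa)$-LCP, using the equation $s\Delta x+x\Delta s=\beta xs$ followed by centering steps. They need $O(K^{5/2}n)$ main iterations to halve the gap when $\beta$ lies in a short interval, and they propose studying a larger range of $\beta$. This raises two questions. How much can a better choice of $\beta$, of the barrier update or of the direction gain? And what does it cost to omit centering? For feasible linear and convex quadratic programs, Monteiro, Adler and Resende [11] showed that omitting centering at most squares the usual bound.

In this paper we answer both questions for large $\kappa$, up to an arbitrarily small loss in the exponents, for the class of methods in Section 2.1. Let $L=\log(1/\varepsilon)$. For $K\ge C$ and $C\log(Kn)\le L\le n/C$, where $C$ depends on $\delta$ and on the width of the neighborhood, the worst-case number of steps satisfies the following bounds.

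| Centering steps | Lower bound | Upper bound |
|---|---|---|
| unrestricted | $(K^{3/2}n)^{1-\delta}L$ | $O(K^{3/2}nL)$ |
| none | $(K^3n^2)^{1-\delta}L^2$ | $O(K^3n^2L^2)$ |
| at most $B$ | $(K^3n^2)^{1-\delta}L^2/(B+1)$ | $O(K^4n^2L^2/(B+1)+B)$ |

The lower bounds are the main result. They show that the square-root dependence on $\kappa$ in [4] does not extend to these IIPMs, and that even linear dependence is impossible. The upper bounds use standard estimates, in the manner of [11]. The first of them asserts only that a short admissible sequence of steps exists. The other two come from explicit algorithms.

Our construction borrows several ideas. Steering a central path with many repeated coordinates goes back to the redundant Klee–Minty cubes [12]. Counting the segments of a polygonal trajectory is done in [12, 13]. Repeated folding underlies Murty's example [14]. We also need a complex matrix that cannot expand all coordinates of a vector at once, yet is far from a contraction under every diagonal scaling. Such matrices were shown to exist by Treil [15]. We use an explicit Cauchy matrix.

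Throughout, $e$ is the all-one vector, operations on vectors are componentwise, and $\|\cdot\|$ is the 2-norm. For a real vector $P$, we write $P^+=\sum_i\max(P_i,0)$ and $P^-=\sum_i\max(-P_i,0)$. The letters $c,C$ denote positive constants that may change from line to line. The proof of Lemma 6 and its technical lemmas are in the Appendix.

## 2. Preliminaries

A pair $(x,s)\ge0$ is an $\varepsilon$-solution if $x^Ts\le\varepsilon$ and $\|s-Mx-q\|\le\varepsilon$.

### 2.1 The perturbed problems

The standard starting point [10] is $(\rho_pe,\rho_de)$, where

$$\|x^*\|_\infty\le\rho_p,\qquad \max\{\|s^*\|_\infty,\ \rho_p\|Me\|_\infty,\ \|q\|_\infty\}\le\rho_d$$

for some solution $(x^*,s^*)$ of $(P)$. Rescaling $x$ and $s$ makes $\rho_p=\rho_d=1$, and we then call the problem *normalized*. Its initial residual $r^0=e-Me-q$ satisfies $\|r^0\|_\infty\le3$.

For $0<\nu\le1$, the perturbed equations are

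$$s-Mx-q=\nu r^0.\tag{1}$$

They are satisfied by $\bar x=\nu e+(1-\nu)x^*$ and $\bar s=\nu e+(1-\nu)s^*$, for which

$$\bar x,\bar s\ge\nu e,\qquad \bar x\bar s\le\nu e.\tag{2}$$

For a $P_*(\kappa)$-matrix, the existence of a positive solution of (1) implies that there is exactly one positive solution with $xs=\nu e$ [2]. We call it the $\nu$-center.

For $\Gamma\ge2$, let $\mathcal N(\Gamma)$ consist of the triples $(x,s,\nu)$ satisfying (1) and

$$x,s>0,\qquad xs\le\Gamma\nu e,\qquad x^Ts\ge n\nu/\Gamma.$$

No lower bound is imposed on individual products. The Newton system with update parameter $\theta$ and target $w$ is

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=w-xs.\tag{3}$$

```
Input: a normalized problem; ε ∈ (0,1); Γ ≥ 2.
begin
  x := e;  s := e;  ν := 1;
  while (x,s) is not an ε-solution do
    choose θ ∈ [0,1) and w with 0 ≤ w ≤ Γνe,
      such that the next iterate lies in N(Γ);
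    solve (3);
    (x,s) := (x,s) + (Δx,Δs);  ν := (1−θ)ν;
  end
end
```
*Fig. 1. Generic full-Newton step IIPM*

A terminating execution of Fig. 1 is a *$\Gamma$-run*. The choices may depend on the problem in any way. A step is a *feasibility step* if $w=(1+\beta)xs$ for some real $\beta$. Every other step is counted as a *centering step*. Damped steps are included, since damping only changes $\theta$ and $w$. The proximity bounds maintained in [10] correspond to $\Gamma=4$.

The *trajectory* of a run is the polygonal curve through its iterates $(x,s,\nu)$.

**Lemma 1.** *Every point of the trajectory of a $\Gamma$-run satisfies (1) and $xs\le2\Gamma\nu e$.*

*Proof.* Equation (1) is affine. For a step to $(x',s',\nu')$ and $\alpha\in[0,1]$, (3) gives

$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)xs+\alpha(1-\alpha)w+\alpha^2x's'\le2\Gamma\big((1-\alpha)\nu+\alpha\nu'\big)e.\qquad\square$$

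### 2.2 Balanced vectors

Call $P$ *$K$-balanced* if $P^-\le KP^+$. Thus $M$ is a $P_*(\kappa)$-matrix exactly when every $\xi(M\xi)$ is $K$-balanced.

**Lemma 2.** *Let $p\in\mathbf R$. If $(P,p)$ is $K_1$-balanced and $(P',-p)$ is $K_2$-balanced, where $K_1,K_2\ge1$, then $(P,P')$ is $K_1K_2$-balanced.*

*Proof.* A vector is $K$-balanced if and only if some weighted sum of its entries, with weights in $[1,K]$, is nonnegative. Take such a sum for each of the two vectors. Multiply each sum by the weight of the last entry in the other, and add. The terms in $p$ cancel, and the remaining weights lie in $[1,K_1K_2]$. $\square$

## 3. Analysis of the algorithm

We first estimate the effect of a step. We then construct a problem on which one complementary pair must swing back and forth many times.

### 3.1 Effect of the feasibility step

Put $v=\sqrt{xs/\nu}$, $\mathcal E=v^2-e$, $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$.

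**Lemma 3.** *Let the problem be normalized, and let $(x,s)>0$ satisfy (1) and $\|\mathcal E\|\le1/2$.*

*(a) If $w=(1-\theta)xs$, then $\|d_x\|\le12\theta K^{3/2}n$ and $\|d_xd_s\|\le288\theta^2K^3n^2$.*

*(b) If $\theta=0$ and $w=\nu e$, then $\|d_xd_s\|\le4K\|\mathcal E\|^2$.*

*Proof.* The vector $(x-\bar x)(s-\bar s)$ is $K$-balanced and is at most $xs+\bar x\bar s$. Hence

$$x^T\bar s+\bar x^Ts\le K(x^Ts+\bar x^T\bar s),$$

and (2) gives $\|x\|_1\le\frac52Kn$.

Let $f=d_x+d_s=(w-xs)/(\nu v)$ and $a=\theta r^0x/v$. The vector $P=d_x(d_s+a)=\Delta x(M\Delta x)/\nu$ is $K$-balanced, and $P^+\le\|f+a\|^2/4$. Therefore

$$\|d_x\|^2\le\|f+a\|^2-2e^TP\le K\|f+a\|^2,$$

$$\|d_xd_s\|\le\|d_x\|(\|d_x\|+\|f\|)\le2K(\|f\|+\|a\|)^2.$$

In case (a), $\|f\|+\|a\|\le\theta\sqrt{3n/2}+3\sqrt2\,\theta\|x\|_1\le12\theta Kn$. In case (b), $a=0$ and $\|f\|^2\le2\|\mathcal E\|^2$. $\square$

The next lemma shows why swings are expensive without centering. Each swing lowers the product of the pair, which makes later swings longer.

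**Lemma 4.** *Let $a_k,b_k>0$ satisfy $a_kb_k\le1$, $a_{k+1}=(1+u_k)a_k$ and $b_{k+1}=(1-u_k)b_k$. Suppose that at indices $k_0<\dots<k_r$ we have alternately $a_k\ge3$ and $b_k\ge3$. Then $k_r-k_0\ge r^2$.*

*Proof.* Put $N_i=k_{i+1}-k_i$ and $\lambda_i=2-\log(a_{k_i}b_{k_i})\ge2$. If $a_{k_i}\ge3$, then $\log b_{k_i}\le1-\lambda_i$, while $\log b_{k_{i+1}}\ge1$. The other case is symmetric. Summing over $k_i\le k<k_{i+1}$, we get $\sum|u_k|\ge\lambda_i$. Since $|u_k|<1$, we also have $N_i\ge\lambda_i$. Moreover,

$$\lambda_{i+1}-\lambda_i=-\sum\log(1-u_k^2)\ge\sum u_k^2\ge\lambda_i^2/N_i.$$

It follows that $1/\lambda_i-1/\lambda_{i+1}\ge1/(N_i+\lambda_i)\ge1/(2N_i)$. Thus $\sum_i1/N_i\le1$, and Cauchy–Schwarz gives $\sum_iN_i\ge r^2$. $\square$

### 3.2 Oscillators

Fix a power of two $\rho\ge16$, put $W=4\rho$, and fix $\omega\in(0,1]$. A *block* is a system

$$s=Gx+q^0+\tau q^1+\phi q^2,\qquad q^1\ge0,$$

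with $G$ square, together with an affine function $o=o(x)$. We call the scalars $\tau$, $\phi$ and $o$ the time, input and output. A state $(x,\tau,\phi)$ is *nearly complementary* if

$$x\ge-\omega e,\qquad s\ge-\omega e,\qquad xs\le e.\tag{4}$$

An *increment* is the difference of two arbitrary states with the same $\tau$. In calculations with increments we keep the same letters and drop all constant terms. A function *crosses $F$ times* if at $F+1$ successive points it is alternately at least $W$ and at most $-W$, in either order.

**Definition.** A block is an *oscillator of type $(K',U,F)$* if it has the following properties.

- **(O1)** For $\tau=\phi=0$ there is a *rest state* with $x,s\ge0$, $xs=0$, $q^1x=0$ and $o=0$.
- **(O2)** For every increment, $(xs,\ \phi^2-o^2)$ is $K'$-balanced.
- **(O3)** The output crosses $F$ times along every continuous curve of nearly complementary states on which $|\phi-U|\le2$ and $\tau$ decreases weakly from $2$ to $1$.

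Its *height* is the largest absolute value among $U$, the coefficients of the block and of $o$, and the entries of $x,s$ in the rest state.

We enlarge blocks with two devices. Let $f$ be an affine expression and $\gamma\ge0$ a constant.

- A *diode* $p=\mathrm{di}(f,\gamma)$ is a new variable $p$ with slack $p+\gamma-f$.
- A *box* $b=\mathrm{box}(f,\gamma)$ consists of new variables $z,u$, with $b=z-\gamma$. Their slacks are $b-f+u$ and $\gamma-b$, respectively.

Write $[f]_\gamma$ for the point of $[-\gamma,\gamma]$ nearest to $f$.

**Lemma 5.** *If the pairs of a device satisfy (4), then*

$$|p-\max(f-\gamma,0)|\le1,\qquad |b|\le\gamma+\omega,\qquad |b-[f]_\gamma|\le2.$$

*For an increment, let $\Sigma$ be the sum of the products of the device. A diode satisfies*

$$p^2+(f-p)^2=f^2+2\Sigma,\qquad (f-2p)^2=f^2+4\Sigma.$$

*A box satisfies $\Sigma=b(b-f)$, and hence $b^2\le f^2+2\Sigma$.*

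*Proof.* By (4), the smaller member of each pair lies in $[-1,1]$. For a diode, this member is $p-\max(f-\gamma,0)$.

For a box, (4) gives $|b|\le\gamma+\omega$. If $b+\gamma>1$, then $b-f+u\le1$, so $b\le f+2$. If $\gamma-b>1$, then $u\le1$, so $b\ge f-2$. These facts give the third bound.

The identities follow by expanding $\Sigma=p(p-f)$ and $\Sigma=b(b-f+u)-ub$. $\square$

Our first oscillator has a bounded balance constant, and its number of crossings is almost the square of its input level. This will give the factor $n$.

**Lemma 6.** *For each integer $k\ge2$ there are constants $K_0\ge1$ and $c,C>0$ with the following property. If $S$ is sufficiently large in terms of $k$ and $\rho$, and $\omega\le1/S$, there is an oscillator of type $(K_0,5S,F)$ with $F\ge cS^{2k/(k+4)}$. It has at most $C\log S$ variables and height at most $CS$.*

The next construction amplifies both the input and the output by a factor of order $\rho$. Doing these separately would multiply the balance constant by order $\rho^4$. Coupling them costs only order $\rho^2$, which will give the exponent $3/2$.

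**Lemma 7.** *An oscillator of type $(K',U,F)$ with $K',U\ge1$ can be enlarged to one of type*

$$\big(30\rho^2K',\ \ 2U/\rho+8+16\rho^2,\ \ \rho F/16\big).$$

*This adds $3+\log_2\rho$ variables and multiplies the height by at most a constant depending on $\rho$.*

*Proof.* Put $\gamma=(2U+2W)/\rho$ and $U'=\gamma+4\rho W$, which is the stated input level. Let $\phi'$ be the new input. Add $b=\mathrm{box}(o,W)$ and two diodes, defined simultaneously by

$$\begin{aligned}
f_1&=\phi'-\rho p_2,& p_1&=\mathrm{di}(f_1,\gamma),&\xi_1&=f_1-p_1,\\
f_2&=\rho\xi_1+b,& p_2&=\mathrm{di}(f_2,2U),&\xi_2&=f_2-p_2.
\end{aligned}$$

Substitute $\phi=\xi_2/2$ for the old input. Finally, put $g_0=p_1/2+2W$ and add the folds

$$g_i=g_{i-1}-2\,\mathrm{di}(g_{i-1},2^{1-i}\rho W),\qquad 1\le i\le r:=\log_2\rho-1.$$

The new output is $o'=g_r-2W$. The new slacks do not involve $\tau$.

*Property (O1).* Extend the old rest state by $z=W$ and $u=0$ in the box, and set all new diode variables to zero. Then $b=\phi=o'=0$, and all pairs are nonnegative and complementary.

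*Property (O2).* For an increment, let $P$ consist of the new products and the two numbers $\phi'^2-o'^2$ and $o^2-\phi^2$. By Lemma 2 and homogeneity, it suffices to show that $P^+\le1$ implies $P^-\le30\rho^2$.

Let $\Sigma$ be the sum of the products of the folds. Lemma 5 gives $o'^2=p_1^2/4+4\Sigma$. Using this, the box inequality and $P^+\le1$, we obtain

$$|\phi'|\le|p_1|/2+2,\qquad |b|\le|\xi_2|/2+2.$$

The products of the two coupled diodes are $P_i=-p_i\xi_i$. Multiply $\xi_1=\phi'-\rho p_2-p_1$ by $\xi_1$, multiply $p_2=\rho\xi_1+b-\xi_2$ by $p_2$, and add. The terms containing $\rho$ cancel:

$$\xi_1^2+p_2^2=P_1+P_2+\phi'\xi_1+bp_2\le\tfrac32+2|\xi_1|+2|p_2|.$$

Thus $|\xi_1|,|p_2|\le3$. The same two equations now give $|p_1|,|\xi_2|\le6\rho+10\le7\rho$. Consequently,

$$\begin{aligned}
e^TP&=P_1+P_2+\big(b(b-o)+o^2-\xi_2^2/4\big)+\big(\phi'^2-p_1^2/4-3\Sigma\big)\\
&\ge-42\rho-\tfrac{49}2\rho^2-3.
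\end{aligned}$$

Since $\rho\ge16$, we have $P^-\le1-e^TP\le30\rho^2$.

*Property (O3).* Take a nearly complementary state with $|\phi'-U'|\le2$, and apply Lemma 5 repeatedly. From $\xi_1\le\gamma+1$ and $|b|\le W+1$ we get $p_2\le3W+\rho+2$. Hence $f_1>\gamma$ and $|\xi_1-\gamma|\le1$. It follows that $f_2>2U$ and $|\xi_2-2U|\le1$. The old input therefore satisfies $|\phi-U|\le2$. Substitution also gives

$$\big|p_1-\rho(2W-[o]_W)\big|\le\rho^2+3\rho+3\le\rho W/2.$$

Along a curve as in (O3), the old output crosses $F$ times. During each crossing, $g_0$ passes continuously through

$$\big(\tfrac34\rho W+2W,\ \tfrac54\rho W+2W\big).$$

This interval contains $\rho/8$ multiples of $4W$.

An exact fold with threshold $a$ is the 1-Lipschitz map $g\mapsto a-|g-a|$. On $[0,2\rho W]$, the composition of our exact folds is the distance to $8W\mathbf Z$. The actual value $g_r$ differs from this by at most $2r\le W$. So at successive multiples of $4W$, the output $o'$ is alternately at least $W$ and at most $-W$. Each old crossing gives at least $\rho/8-1\ge\rho/16$ new ones. $\square$

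Now fix $\delta\in(0,1)$ and $\Gamma\ge2$. In the rest of the lower-bound argument, constants depend only on $\delta$ and $\Gamma$. Choose $k$ and a power of two $\rho\ge16\Gamma^2$ such that

$$\frac k{k+4}\ge1-\frac\delta8,\qquad (\rho/16)^2\ge(30\rho^2)^{1-\delta/8}.$$

Set $\omega=1/(Kn)$.

**Lemma 8.** *For sufficiently large $K$ and $n$, there is an oscillator of type $(K/4,U,F)$ with*

$$1\le U\le\frac{\sqrt n}{60\Gamma^2},\qquad F\ge c(K^{3/2}n)^{1-\delta/4}.$$

*It has at most $C\log(Kn)$ variables and height at most $(Kn)^C$.*

*Proof.* Let $d$ be the largest integer with $K_0(30\rho^2)^d\le K/4$. Apply Lemma 6 with

$$S=(\rho/2)^d\sqrt n/(600\Gamma^2)\le Kn,$$

and then apply Lemma 7 $d$ times. For large $n$, the final input level is at most $5S(2/\rho)^d+20\rho^2\le\sqrt n/(60\Gamma^2)$. Since $(30\rho^2)^d\ge cK$,

$$F\ge c(\rho/16)^dS^{2k/(k+4)}\ge c\big((\rho/16)^{3d}n\big)^{k/(k+4)}\ge c(K^{3/2}n)^{1-\delta/4}.$$

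The other bounds follow from $d\le\log K$. $\square$

### 3.3 The hard problem

Let $H=(Kn)^{C_1}$, with a constant $C_1\ge2$, bound the height in Lemma 8. Assume that

$$K\ge C,\qquad C\log(Kn)\le L\le n/C\tag{5}$$

for a sufficiently large $C$. In particular, $n$ is large. Put

$$J=\left\lfloor\frac L{7\log H}\right\rfloor\ge1,\qquad \sigma_j=H^{-3j},\qquad t_j=\frac{\sigma_j^2}{8\Gamma}\quad(1\le j\le J).$$

Then $t_J\ge\varepsilon$. We use one copy of the oscillator for each scale $t_j$. Define a system $\tilde s=\tilde M\tilde x+\tilde q$ with five parts.

1. *Bulk.* Each variable $\tilde y_i$ has slack $\tilde y_i$. Put $p_{J+1}=n^{-1/2}\sum_i\tilde y_i$.
2. *Splitter.* For $1\le j\le J$, let $p_j=\mathrm{di}(p_{j+1},\sigma_jU)$ and $\phi_j=p_{j+1}-p_j$.
3. *Copies.* Copy $j$ has variables $x^j$, slacks $Gx^j+\sigma_jq^0+\phi_jq^2$, and output $o_j=\sigma_j\,o(x^j/\sigma_j)$.
4. *Merger.* Let $E_0=0$, $b_j=\mathrm{box}(o_j-E_{j-1},H\sigma_j)$ and $E_j=E_{j-1}+b_j$.
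5. *Probe.* One variable $\tilde x_0$ has slack $\tilde s_0=\tilde x_0+E_J$.

Parts 2–5 have $O(L)$ variables, which is at most $n/(2\Gamma^2)$ by (5). The bulk fills the remaining coordinates.

This system has a nonnegative complementary solution $(\tilde x^*,\tilde s^*)$. The bulk, splitter and probe variables are zero. Copy $j$ is at $\sigma_j$ times its rest state. Merger box $j$ has $z=H\sigma_j$ and $u=0$. At this solution all $o_j$ and $b_j$ vanish.

The time $\tau$ does not appear in the system. It will be supplied by the residual, through the diagonal matrix $D$ with

$$D_{ii}^{-1}=\begin{cases}
1&\text{in the bulk},\\
H^2+\sigma_jq^1_i/t_j&\text{in copy }j,\\
H^2&\text{elsewhere}.
\end{cases}$$

Our problem is $M=D\tilde MD$, $q=D\tilde q$.

**Lemma 9.** *This is a normalized $P_*(\kappa)$-LCP. Moreover, every increment of the system $\tilde s=\tilde M\tilde x+\tilde q$, with product vector $P$, satisfies*

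$$\sum_jo_j^2\le KP^+,\qquad \sum_jb_j^2\le4KP^+.\tag{6}$$

*Proof.* Let $\Sigma_1,\dots,\Sigma_5$ be the sums of the products in the five parts. We have $\Sigma_1\ge p_{J+1}^2$. Telescoping the first diode identity gives $\sum\phi_j^2\le\Sigma_1+2\Sigma_2$. Hence $\sum\phi_j^2\le2P^+$ and $\Sigma_1+\Sigma_2\ge0$.

Let $P_j$ be the product vector of copy $j$. Property (O2) implies $P_j^-+o_j^2\le\frac K4(P_j^++\phi_j^2)$, whatever the sign of $\phi_j^2-o_j^2$. Thus

$$\sum_j(P_j^-+o_j^2)\le\tfrac34KP^+.$$

For the last two parts,

$$\Sigma_4=\tfrac12E_J^2+\tfrac12\sum b_j^2-\sum b_jo_j\ge\tfrac12E_J^2+\tfrac14\sum b_j^2-\sum o_j^2,\qquad \Sigma_5\ge-\tfrac14E_J^2.$$

Adding the five parts yields $P^-+\frac14\sum b_j^2\le(1+\frac34K)P^+\le KP^+$. This proves (6) and the $P_*(\kappa)$ property of $\tilde M$, and hence of $M$.

The bulk entries of $Me$ equal $1$. The entries of $\tilde M$ are bounded by $H$, so the other entries of $Me$ have absolute value at most $H^{-2}nH\le1$. The entries of $\tilde q$ and $\tilde s^*$ are bounded by $3H\sigma_1\le1$, and so are those of $q$ and $s^*=D\tilde s^*$. Finally, (O1) gives $\tilde x_i^*=0$ wherever $q_i^1>0$. Hence $x^*=D^{-1}\tilde x^*\le H^3\sigma_1e=e$. $\square$

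Consider any $\Gamma$-run on this problem. The residual vanishes in the bulk, so there $x_i=s_i=:y_i$. Put

$$y_{\rm av}=\frac1n\sum_iy_i,\qquad \hat x=\frac{H^{-2}x_0}{6\Gamma^2y_{\rm av}},\qquad \hat s=\frac{H^2s_0}{6\Gamma^2y_{\rm av}},$$

where $(x_0,s_0)$ is the probe pair.

**Lemma 10.** *On the whole trajectory, $\hat x\hat s\le1$. At some $JF+1$ successive points of it, we have alternately $\hat x\ge3$ and $\hat s\ge3$.*

*Proof.* At an iterate, the coordinates outside the bulk contribute at most $n\nu/(2\Gamma)$ to $x^Ts$. Hence $\sum y_i^2\ge n\nu/(2\Gamma)$. As $y_i\le\sqrt{\Gamma\nu}$, we get $y_{\rm av}\ge\sqrt\nu/(2\Gamma^{3/2})$. A step replaces $y_i$ by $(y_i^2+w_i)/(2y_i)\ge y_i/2$. With Lemma 1, this shows that on the whole trajectory

$$\frac{\sqrt\nu}{4\Gamma^{3/2}}\le y_{\rm av}\le\sqrt{2\Gamma\nu}.\tag{7}$$

Thus $x_0s_0\le2\Gamma\nu\le32\Gamma^4y_{\rm av}^2$, which proves the first claim.

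Put $t=\nu/(1-\nu)$. It decreases weakly from $+\infty$. At the last iterate $\nu\le\Gamma\varepsilon/n$, so $t\le\varepsilon\le t_J$. The trajectory therefore passes through each of the disjoint windows $t_j\le t\le2t_j$. Fix one window and put $\tau=t/t_j$.

*Near complementarity.* By (1), the vectors

$$\tilde x=\frac{D(x-\nu e)}{1-\nu},\qquad \tilde s=\frac{D^{-1}(s-\nu e)}{1-\nu}\tag{8}$$

satisfy $\tilde s=\tilde M\tilde x+\tilde q$. The numbers $\tilde x_i+tD_{ii}$ and $\tilde s_i+t/D_{ii}$ are positive. By Lemma 1, their product is at most $2\Gamma\nu/(1-\nu)^2\le\sigma_j^2$.

We have $tH^2\le\omega\sigma_j$, and in copy $j$ we have $t/D_{ii}=tH^2+\sigma_j\tau q_i^1$. It follows that $(x^j/\sigma_j,\tau,\phi_j/\sigma_j)$ is a nearly complementary state of the oscillator. All splitter, merger and probe pairs also satisfy (4) after division by $\sigma_j$.

*The input.* In the window, $\nu\ge\sigma_j^2/(16\Gamma)$. By (7),

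$$p_{J+1}\ge\sqrt n\,(y_{\rm av}-t)\ge\frac{\sqrt n\,\sigma_j}{20\Gamma^2}\ge3U\sigma_j.$$

The splitter slacks give $\phi_i\le\sigma_iU+\omega\sigma_j$. Hence $p_{j+1}=p_{J+1}-\sum_{i>j}\phi_i\ge U\sigma_j$, and Lemma 5 gives $|\phi_j/\sigma_j-U|\le1$. By (O3), $o_j/\sigma_j$ crosses $F$ times in the window.

*The output.* The map (8) sends $(\bar x,\bar s)$ to $(\tilde x^*,\tilde s^*)$. By (2) and Lemma 1, the increment $\tilde x-\tilde x^*$ has

$$P=\frac{(x-\bar x)(s-\bar s)}{(1-\nu)^2}\le2\sigma_j^2e.$$

So (6) gives $|o_j-E_{j-1}|\le5n\sqrt K\,\sigma_j\le H\sigma_j$. Lemma 5 now yields

$$|E_j-o_j|\le2\sigma_j,\qquad |E_J-E_j|\le\sum_{i>j}(H\sigma_i+\omega\sigma_j)\le2\sigma_j.$$

Suppose that $o_j\ge W\sigma_j$. Since $\tilde s_0-\tilde x_0=E_J$ and $\tilde x_0\ge-\sigma_j$, we get $\tilde s_0\ge(W-5)\sigma_j$. Also $H^2s_0\ge\tilde s_0/2$, and $y_{\rm av}\le\sigma_j$ by (7). Therefore

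$$\hat s\ge\frac{W-5}{12\Gamma^2}\ge3.$$

In the same way, $o_j\le-W\sigma_j$ implies $\hat x\ge3$. Each of the $J$ windows thus contributes $F$ alternations. $\square$

### 3.4 Complexity analysis

**Theorem 1.** *For every $\delta\in(0,1)$ and $\Gamma\ge2$ there is a constant $C$ with the following property. Let $K=1+4\kappa\ge C$ and*

$$C\log(Kn)\le\log\frac1\varepsilon\le\frac nC.$$

*Then there is a normalized $P_*(\kappa)$-LCP of dimension $n$ on which every $\Gamma$-run with $N$ steps, $B$ of them centering steps, satisfies*

$$N\ge(K^{3/2}n)^{1-\delta}\log\frac1\varepsilon\qquad\text{and}\qquad N(B+1)\ge(K^3n^2)^{1-\delta}\log^2\frac1\varepsilon.$$

*Proof.* Take the problem of Section 3.3 and put $m=JF$. By Lemma 8 and the bound $J\ge cL/\log(Kn)$, we have $m\ge2(K^{3/2}n)^{1-\delta}L$ when $C$ is large. It suffices to prove $N\ge m$ and $N(B+1)\ge m^2/4$.

The functions $\hat x,\hat s$ are ratios of affine functions with a common positive denominator. They therefore map each segment of the trajectory onto a segment in the positive quadrant. That segment cannot contain both a point with $\hat x\ge3$ and a point with $\hat s\ge3$, because their midpoint would have $\hat x\hat s\ge9/4$.

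The $m+1$ points of Lemma 10 thus lie on different segments. On each of these segments, the relevant inequality also holds at an endpoint. This gives iterates $k_0<\dots<k_m$ at which the two inequalities alternate. Hence $N\ge m$.

In a feasibility step, $y_{\rm av}$ is multiplied by $1+\beta/2$, and $\Delta x_0/x_0+\Delta s_0/s_0=\beta$. So $\hat x$ and $\hat s$ are multiplied by $1+u$ and $1-u$ for some $u$.

Delete those intervals $[k_i,k_{i+1}]$ that contain a centering step. At least $m-B$ intervals remain, in at most $B+1$ groups of consecutive intervals. By Lemma 4, a group of $r$ intervals contains at least $r^2$ steps. If $B\le m/2$, Cauchy–Schwarz gives

$$N\ge\frac{(m-B)^2}{B+1}\ge\frac{m^2}{4(B+1)}.$$

If $B>m/2$, then $N(B+1)\ge m^2/4$ follows from $N\ge m$. $\square$

**Theorem 2.** *Let $\kappa\ge0$, $\varepsilon\in(0,1)$ and $L'=\log(3n/\varepsilon)$. Every normalized $P_*(\kappa)$-LCP has $2$-runs of the following kinds.*

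*(a) At most $\lceil2400K^3n^2L'^2\rceil$ feasibility steps, with constant $\beta=-\theta$, and no centering steps.*

*(b) For any integer $B\ge0$, at most $4800K^4n^2L'^2/(B+1)+2B+1$ steps. At most $B$ of them are centering steps with $\theta=0$ and $w=\nu e$. The others have constant $\beta=-\theta$.*

*(c) At most $\lceil30K^{3/2}nL'\rceil$ steps, with targets defined in terms of the exact centers.*

*Proof.* A point of $\mathcal N(2)$ with $\nu\le\exp(-L')$ is an $\varepsilon$-solution.

For (a), take $B=0$ and $\gamma=1/4$. For (b), take $\gamma=1/(8K)$. Perform $B+1$ phases of $N_0$ feasibility steps with $\beta=-\theta$, where

$$N_0=\left\lceil\frac{600K^3n^2L'^2}{\gamma(B+1)^2}\right\rceil,\qquad 1-\theta=\exp(-h),\qquad h=\frac{L'}{(B+1)N_0}\le\frac12.$$

Take one centering step between consecutive phases.

A feasibility step adds $d_xd_s/(1-\theta)$ to $\mathcal E$. Since $\theta^2/(1-\theta)=4\sinh^2(h/2)\le1.03h^2$, Lemma 3(a) bounds the norm of this change by $300K^3n^2h^2$. A phase that starts with $\|\mathcal E\|\le\gamma/2$ therefore keeps $\|\mathcal E\|\le\gamma$. In (b), a centering step replaces $\mathcal E$ by $d_xd_s$, whose norm is at most $4K\gamma^2=\gamma/2$.

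Along each step the products equal $(1-\alpha)xs+\alpha w+\alpha^2\nu d_xd_s$, which is positive by these bounds. Hence the iterates remain positive. This proves (a) and (b).

For (c), the estimate in the proof of Lemma 3 shows that (3) is nonsingular, so the centers depend smoothly on $\nu$. Differentiating their equations and applying Lemma 3(a) gives

$$\left|\frac{d\log x_i}{d\log\nu}\right|\le12K^{3/2}n.$$

Take centers spaced by $h=1/(30K^{3/2}n)$ in $\log\nu$. Consecutive centers satisfy $x_i'/x_i=\exp(u_i)$ and $s_i'/s_i=\exp(-h-u_i)$, with $|u_i|\le0.4$. Their difference solves (3) with $1-\theta=\exp(-h)$ and

$$w_i=\nu\big(\exp(u_i)+\exp(-h-u_i)-1\big)\in[0,2\nu].\qquad\square$$

In the range of Theorem 1 we have $L'\le2L$, so the two theorems give the table in Section 1.

## 4. Concluding remarks

Within the class of Fig. 1, no choice of $\beta$, $\theta$ or targets gives a general bound $O(K^an^b\log(n/\varepsilon))$ with $a<3/2$ or $b<1$. For the first exponent, take $n$ and $L$ of order $\log K$ in Theorem 1. For the second, fix a large $K$ and let $n$ grow. Without centering the corresponding exponents are $3$ and $2$, and the logarithm is squared. The constant choice $\beta=-\theta$ is then essentially optimal.

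These are bounds on a class of methods, and the constructed problems themselves are easy to solve. The bounds do not apply to methods that pass to an artificial feasible problem, as in [2, 4], or that leave every fixed neighborhood $\mathcal N(\Gamma)$. The constants are very large, and Theorem 1 makes no claim for small $\kappa$ or for monotone problems. For general $B$, our upper and lower bounds still differ by about a factor $K$.

## Appendix

We prove Lemma 6 by building a counter whose digits are stored in many cells. The cells communicate through a complex matrix $A$.

The first lemma is a discrete analogue of the Liouville theorem for generalized analytic functions [16]. Its proof combines a classical cancellation for Cauchy kernels with the Heilmann–Lieb induction for matching polynomials [17].

**Lemma A1.** *Let $Z\subset\mathbf C$ be finite and $\varsigma>0$. Put $A_{aa}=0$ and $A_{aa'}=\varsigma/(a-a')$ for distinct $a,a'\in Z$. Suppose that $\sum_{a'}|A_{aa'}|^2\le1/4$ for every $a$. Then there is $c>0$ such that*

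$$\max_a\big(|h_a|^2-|(Ah)_a|^2\big)\ge c\|h\|^2\qquad\text{for all }h\in\mathbf C^Z.$$

*Proof.* Otherwise, compactness gives $h\ne0$ with $|h_a|\le|(Ah)_a|$ for all $a$. Then $h=\Theta Ah$ for a diagonal matrix $\Theta$ with entries $|\Theta_a|\le1$. We show that $I-\Theta A$ is nonsingular.

For $T\subset Z$, let $\mathcal D(T)$ be the corresponding principal minor of $I-\Theta A$, with $\mathcal D(\emptyset)=1$. Expand it over permutations, grouped by the support of the cycle through a fixed $a\in T$. Supports with at least three elements contribute zero. Indeed, inserting $a$ into an arc $(a',a'')$ of a cycle on the other elements multiplies the product of the entries of $A$ by

$$\frac{\varsigma(a'-a'')}{(a'-a)(a-a'')}=\frac\varsigma{a'-a}-\frac\varsigma{a''-a},$$

and these numbers sum to zero around the cycle. Therefore

$$\mathcal D(T)=\mathcal D(T\setminus\{a\})+\sum_{a'\in T\setminus\{a\}}\Theta_a\Theta_{a'}A_{aa'}^2\,\mathcal D(T\setminus\{a,a'\}).$$

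Induction on $|T|$ gives $|\mathcal D(T)|\ge\frac12|\mathcal D(T\setminus\{a\})|>0$, because the sum has modulus at most $\frac14\cdot2|\mathcal D(T\setminus\{a\})|$. $\square$

For the rest of the Appendix, put $R=10^4k^2$ and $b=R^{2k}$.

**Lemma A2.** *There are $Z$ and $A$ as in Lemma A1, sets $Z_\ell\subset Z$, vectors $h^\ell\in\mathbf C^Z$ and numbers $\pi_{a\ell}$, all $k$-periodic in $\ell$, with the following properties. The sets $Z_1,\dots,Z_k$ are disjoint, and with $g^\ell=Ah^\ell$:*

*(a) $|h_a^\ell|\le b^{-2}$ and $|g_a^\ell|\le3\pi_{a\ell}$. If $a\notin Z_\ell$, then $|g_a^\ell|\ge\pi_{a\ell}/(20k)$.*

*(b) $R^2/b\le\pi_{a\ell}\le1$ and $\pi_{a,\ell+1}\le R^2\pi_{a\ell}$. If $a\in Z_{\ell+r}$ with $0\le r<k$, then $\pi_{a\ell}=R^{-2r}$.*

*Proof.* Take a smooth $\psi:\mathbf C\to[0,1]$ that equals $1$ for $|z|\le1$ and $0$ for $|z|\ge2$. Put $a_\ell=5(\ell\bmod k)$ and

$$\pi_\ell(z)=\prod_{r=0}^{k-1}R^{-2r\psi(z-a_{\ell+r})},\qquad \Phi_\ell(z)=\pi_\ell(z)\,\frac{1-\psi(2(z-a_\ell))}{z-a_\ell}.$$

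The function $\Phi_\ell$ is smooth and equals $1/(z-a_\ell)$ for $|z|\ge5k-3$. The Cauchy–Pompeiu formula gives

$$\Phi_\ell(a)=\frac1\pi\int_{\mathbf C}\frac{\bar\partial\Phi_\ell(z)}{a-z}\,d^2z.$$

For a large integer $T$, let $Z$ consist of the points of $T^{-1}(\mathbf Z+\mathrm i\mathbf Z)$ with modulus at most $5k$. Put

$$\varsigma=T^{-3/2},\qquad h_a^\ell=\frac{\bar\partial\Phi_\ell(a)}{\pi\sqrt T},\qquad Z_\ell=\{a\in Z:|a-a_\ell|\le1\},\qquad \pi_{a\ell}=\pi_\ell(a).$$

Then $\sum_{a'}|A_{aa'}|^2=O(T^{-1}\log T)$, and $g_a^\ell$ is a Riemann sum for the integral above. These sums converge uniformly in $a$. Indeed, points within distance $r$ of $a$ contribute $O(r+1/T)$ to both the sum and the integral, and elsewhere the integrands are equicontinuous.

For large $T$, Lemma A1 therefore applies, $|h_a^\ell|\le b^{-2}$, and $|g_a^\ell-\Phi_\ell(a)|\le b^{-2}$.

The discs of radius $2$ about $a_1,\dots,a_k$ are disjoint, which gives (b). We have $|\Phi_\ell|\le2\pi_\ell$ everywhere, and $|\Phi_\ell|\ge\pi_\ell/(10k)$ on $Z\setminus Z_\ell$. This gives (a). $\square$

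On vectors $z=(t,m,g,h)\in\mathbf R^2\times\mathbf C^2$, use the real symmetric bilinear form determined by

$$\langle z,z\rangle=tm+|g|^2-|h|^2.$$

Let $\zeta_0=0,\zeta_1,\dots,\zeta_{b-1}$ be the Gaussian integers with both coordinates in $[0,\sqrt b)$. For $\ell\ge1$, put

$$t_\ell=(bR)^{-\ell},\qquad \mu_\ell=b^{-2}R^{-5\ell},\qquad \alpha_\ell=(bR^6)^{-\ell/2},\qquad \eta_\ell=t_\ell\mu_\ell=\alpha_\ell^2/b^2.$$

These symbols are local to the Appendix. Digit $i$ at level $\ell$ in cell $a$ is represented by

$$c_{a\ell i}=\big(it_\ell,\ \ i\mu_\ell\mathbf 1_{a\in Z_\ell},\ \ \alpha_\ell\zeta_ig_a^\ell,\ \ \alpha_\ell\zeta_ih_a^\ell\big).$$

**Lemma A3.** *Let $d=c_{a\ell i}-c_{a\ell j}$ with $i\ne j$, and let $z'=\sum_{\ell'=\ell+1}^{\Lambda}c_{a\ell'j_{\ell'}}$ for any $\Lambda\ge\ell$ and any digits $j_{\ell'}$. Then*

$$\tfrac12\langle d,d\rangle-2\langle d,z'\rangle\ge\eta_\ell/4.$$

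*Proof.* Write $d=(d_t,d_m,d_g,d_h)$ and $z'=(t',m',g',h')$. The left side is at least $T_1+T_2-T_3$, where

$$T_1=\tfrac12d_td_m-d_tm'-d_mt',\quad T_2=\tfrac12|d_g|^2-2|d_g||g'|,\quad T_3=\tfrac12|d_h|^2+2|d_h||h'|.$$

We have $|\zeta_i|\le2\sqrt b$ and $1\le|\zeta_i-\zeta_j|\le2\sqrt b$. Lemma A2 and geometric summation give

$$T_3\le10\eta_\ell/b,\qquad |g'|\le12\alpha_\ell\pi_{a,\ell+1}/R^3,\qquad 0\le t'\le2t_\ell/R.$$

Suppose that $a\in Z_\ell$. Then $0\le m'\le2b\mu_{\ell+k}\le2\mu_\ell/R$, so $T_1\ge(\frac12-\frac4R)\eta_\ell$. Also $\pi_{a,\ell+1}=R^2/b$, so $T_2\ge-2|g'|^2\ge-288\eta_\ell/R^2$. The claim follows.

Suppose that $a\notin Z_\ell$, and put $Y=\alpha_\ell\pi_{a\ell}$. Then $|d_g|\ge Y/(20k)$ and $|g'|\le12Y/R\le|d_g|/8$. Hence $T_2\ge|d_g|^2/4\ge6Y^2/R$.

In this case $d_m=0$. Either $m'=0$, or $a\in Z_{\ell+r}$ for some $1\le r<k$, and then

$$|T_1|\le2b^2t_\ell\mu_{\ell+r}=2\alpha_\ell^2R^{-5r}\le2Y^2/R.$$

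Thus $T_1+T_2\ge4Y^2/R\ge\eta_\ell$, and the claim follows again. $\square$

*Proof of Lemma 6.* Let $\Lambda$ be the largest integer with $b^{(1+4/k)\Lambda}\le S^2$, and put $\eta=\eta_\Lambda/8$. We construct a block at unit scale and rescale it at the end.

*The block.* For $a\in Z$, $1\le\ell\le\Lambda$ and $1\le i<b$, take real variables $x_{a\ell i}$, $u_{a\ell}$ and $v_a$. Put $c_{a\ell}=\sum_ix_{a\ell i}c_{a\ell i}$. Let $m_a$ and $h_a$ be the second and fourth components of $\sum_\ell c_{a\ell}$. Define

$$V_a=\phi-m_a-v_a,\qquad z_{a1}=(V_a-1-\tau,\ m_a,\ (Ah)_a,\ h_a),\qquad z_{a,\ell+1}=z_{a\ell}-c_{a\ell}.$$

The slacks are

$$\begin{aligned}
x_{a\ell i}:&\quad \tfrac12\langle c_{a\ell i},c_{a\ell i}\rangle-\langle c_{a\ell i},z_{a\ell}+z_{a,\ell+1}\rangle+\eta x_{a\ell i}+u_{a\ell},\\
u_{a\ell}:&\quad 1-\textstyle\sum_ix_{a\ell i},\\
v_a:&\quad 3-V_a.
\end{aligned}$$

These are real affine functions with coefficients bounded in terms of $k$. The coefficient of $\tau$ in the first line is $i\mu_\ell\mathbf 1_{a\in Z_\ell}\ge0$, and it is zero in the other two.

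Fix a cell $a^*$ and put $o^*=\sqrt\eta\,(x_{a^*\Lambda1}-x_{a^*\Lambda2})$. The output will be a constant multiple of $o^*$.

*Property (O1).* For $\tau=\phi=0$, set all variables to zero. The first slack is then $\frac12\langle c_{a\ell i},c_{a\ell i}\rangle+i\mu_\ell\mathbf 1_{a\in Z_\ell}$. It is positive by Lemma A3 with $j=0$ and $z'=0$. The other slacks are $1$ and $3$.

*Property (O2).* Take an increment with product vector $P$. The products at level $\ell$ of cell $a$ sum to

$$\langle z_{a,\ell+1},z_{a,\ell+1}\rangle-\langle z_{a\ell},z_{a\ell}\rangle+\eta\sum_ix_{a\ell i}^2.$$

The second and fourth components of $z_{a,\Lambda+1}$ vanish, so $\langle z_{a,\Lambda+1},z_{a,\Lambda+1}\rangle\ge0$. Sum over the levels and add the product $-v_aV_a$. Since $V_a(m_a+v_a)=V_a(\phi-V_a)\le\phi^2/4$, the sum $\Sigma_a$ of all products in the cell satisfies

$$\Sigma_a\ge\eta\sum_{\ell,i}x_{a\ell i}^2+|h_a|^2-|(Ah)_a|^2-\phi^2/4.\tag{9}$$

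Each $\Sigma_a$ is at most $P^+$. Lemma A1 therefore gives $c\|h\|^2\le P^++\phi^2/4$. Summing (9) over $a$ now yields

$$P^-+(o^*)^2\le C_2(P^++\phi^2),$$

where $C_2\ge1$ depends only on $k$. In particular, it does not depend on $\Lambda$.

Define $o=o^*/\sqrt{2C_2}$. Then

$$o^2\le(P^++\phi^2)/2.\tag{10}$$

With $\Pi=P^++\max(\phi^2-o^2,0)$, this implies $\phi^2\le2\Pi$, and so $P^-+o^2\le3C_2\Pi$. Thus (O2) holds with $K_0=3C_2$.

*Exact solutions.* Take digits $j_1,\dots,j_\Lambda\in\{0,\dots,b-1\}$, an input $\phi\in[4,6]$, and the time

$$\tau=2-\sum_\ell j_\ell t_\ell\in(1,2].\tag{11}$$

These times decrease in the lexicographic order of the digit strings. In every cell, set $x_{a\ell i}=\mathbf 1_{i=j_\ell}$ and $v_a=\phi-3-m_a$. Then $v_a\ge0$ because $m_a\le1$, and $V_a=3$. The complex linearity of $A$ gives

$$z_{a\ell}=\sum_{\ell'\ge\ell}c_{a\ell'j_{\ell'}}.$$

Fix $a,\ell$, write $j=j_\ell$, and put

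$$\chi_i=\tfrac12\langle c_{a\ell i},c_{a\ell i}\rangle-\langle c_{a\ell i},c_{a\ell j}+2z_{a,\ell+1}\rangle\qquad(0\le i<b).$$

We have $\chi_0=0$, and Lemma A3 gives $\chi_i-\chi_j\ge2\eta$ for $i\ne j$. Set $u_{a\ell}=0$ if $j=0$, and $u_{a\ell}=-\chi_j-\eta$ otherwise. This gives a nonnegative complementary solution, with variables and slacks bounded by a constant. Its output is $\sqrt{\eta/(2C_2)}$ if $j_\Lambda=1$, and the negative of this if $j_\Lambda=2$.

*Rescaling and property (O3).* Multiply $q^0$ and $q^1$ by $S$. Properties (O1) and (O2) are unchanged. The exact solutions are multiplied by $S$, and they now exist for $\phi\in[4S,6S]$.

Take a nearly complementary state with $|\phi-5S|\le2$ at a time (11). Let $(x',s')$ be the exact solution with the same time and input, and let $o'$ be its output. Since $\omega S\le1$,

$$(x-x')(s-s')=xs-xs'-x's\le e+\omega(x'+s')\le Ce.$$

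This increment has zero input, so (10) gives $|o-o'|^2\le C\Lambda$. On the other hand, if $j_\Lambda\in\{1,2\}$, the choice of $\Lambda$ gives

$$o'^2=\frac{S^2\eta}{2C_2}\ge cR^{2\Lambda}.$$

For large $S$, it follows that $o\ge W$ when $j_\Lambda=1$ and $o\le-W$ when $j_\Lambda=2$. A curve as in (O3) visits all the times (11) in order. Its output therefore crosses at least $b^{\Lambda-1}\ge b^{-2}S^{2k/(k+4)}$ times. The block has $O(\log S)$ variables and height $O(S)$. $\square$
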